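\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\tod}{\xrightarrow{\ d\ }}
\newcommand{\ha}{\widehat\alpha}
\newcommand{\ta}{\widetilde\alpha}
\newcommand{\Xb}{\overline X_n}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf\large Hankel Transform Tests for the Gamma Distributions:\\ Unknown Shape and Uniform Null Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hadjicosta and Richards proved that the Hankel transform statistic for gamma distributions with a fixed, known shape parameter $\alpha\ge 1/2$ converges under the null hypothesis to an integrated squared Gaussian process. We determine its null behavior when $\alpha$ is either known or estimated by maximum likelihood, and varies arbitrarily with the sample size $n$. In both cases the Gaussian process approximation is valid if and only if $n\alpha^{3/2}\to\infty$. Beyond this range we obtain a normal limit with inflated variance, a Poisson--Dirichlet limit, and a stochastic expansion for $n\alpha\to0$. We deduce that the parametric bootstrap test of nominal level $\gamma<1/2$ rejects with probability $\min\{\gamma,1-n^{-n\alpha}\}+o(1)$, uniformly over the entire two-parameter gamma family. Its size therefore tends to $\gamma$, whereas the size of the test calibrated by the Gaussian limit tends to $1$. We also prove that the bootstrap test is consistent.
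\end{abstract}

\tableofcontents

\section{Introduction}

Baringhaus and Taherizadeh \cite{BT} used the empirical Hankel transform to test for exponentiality. Hadjicosta and Richards extended the method to the gamma distributions \cite{HR1} and then to the Wishart distributions \cite{HR2}. The central result of \cite{HR1} (Theorem 3.5 of the first arXiv version) states that the test statistic converges under the null hypothesis to the squared norm of a Gaussian process. It assumes that the shape parameter $\alpha$ is known, fixed, and at least $1/2$.

The shape parameter is often unknown. For other statistics, tests of the full gamma family were developed by Henze, Meintanis, and Ebner \cite{HME} and by Betsch and Ebner \cite{BE}, with critical values supplied by the parametric bootstrap. The justification in \cite{BE} is a limit theorem along sequences of shape parameters that converge in $(0,\infty)$. Lockhart \cite{Lo} compared the bootstrap with exact conditional tests in exponential families, working on compact parameter sets. Such results do not determine the size of a bootstrap test, which is the supremum of its rejection probability over the whole null hypothesis. For that purpose one needs the behavior of the statistic along every sequence of shape parameters.

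In this paper we find that behavior for the Hankel transform statistic, with the shape known or estimated. The approximation of \cite{HR1}, and its analog for an estimated shape, hold exactly when $\alpha$ is of larger order than $n^{-2/3}$, with no upper restriction on $\alpha$. For smaller shapes the approximation fails, but the bootstrap still controls the level. We know of no earlier result of either kind for this statistic.

Section \ref{sec:prelim} contains a Laguerre expansion of the Hankel kernel, Bessel function estimates that are uniform in the order, and a central limit theorem. The last is proved by the martingale method of Hall \cite{Hall}; see also de Jong \cite{dJ}.

In Section \ref{sec:tests} we define the statistics, derive their limiting null distributions, and establish the threshold $n^{-2/3}$. When the shape converges in $(0,\infty)$, estimation has the familiar effect of a projection, as in Durbin \cite{Du}, and the argument is standard. The main work concerns the two ends of the parameter range. For large shapes the statistic reduces to a single moment, a phenomenon similar to the extreme smoothing limit found by Henze \cite{He} for tests of normality. For very small shapes we use the Poisson--Dirichlet limit of the symmetric Dirichlet distribution, which is due to Kingman \cite{Ki}.

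In Section \ref{sec:size} we calculate the rejection probability of the bootstrap test uniformly over the null hypothesis, and we prove consistency.

\section{Bessel Functions and Other Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Our notation for special functions is that of \cite{NIST}. We write $Gamma(a,b)$ for the gamma distribution with shape $a$ and rate $b$, and $f_a$ for the density of $Gamma(a,1)$. We set $G_a=Gamma(a,a)$, which has mean $1$. The letter $C$ denotes an absolute constant that may change from line to line.

With $\psi$ the digamma function, put
$$
g(a)=\log a-\psi(a),\qquad \iota(a)=-g'(a)=\int_0^\infty\Big(\frac{t}{1-e^{-t}}-1\Big)e^{-at}\dd t .
$$
The expression in parentheses lies between $t/2$ and $t$, and $g(\infty)=0$. Hence
\begin{equation}\label{digamma}
\frac1{2a^2}<\iota(a)<\frac1{a^2},\qquad \frac1{2a}<g(a)<\frac1a .
\end{equation}
Also, $a^2\iota(a)\to1$ as $a\to0$.

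\subsection{The Hankel kernel and generalized Laguerre polynomials}

For $a>0$ and $z\ge0$, the Hankel kernel of order $a-1$ is
$$
\phi_a(z)=\Gamma(a)z^{(1-a)/2}J_{a-1}(2\sqrt z)=\sum_{k=0}^\infty\frac{(-z)^k}{k!\,(a)_k}.
$$
The series shows that $\phi_a'=-\phi_{a+1}/a$ and $\int\phi_a(tx)\dd G_a(x)=e^{-t/a}$. If $a\ge1/2$ then $|\phi_a|\le1$ \cite[(10.14.4)]{NIST}. For $k\ge0$, define
$$
w_k(a)=\frac{k!}{(a)_k},\qquad p_k(y)=\frac{e^{-y}y^k}{k!},\qquad
q_k(a)=\int p_k\dd G_a=\frac{(a)_k}{k!}\,\frac{a^a}{(1+a)^{a+k}} .
$$
The sequences $p(y)=(p_k(y))$ and $q(a)=(q_k(a))$ consist of Poisson and negative binomial probabilities. Note that $w_k(a)q_k(a)\le1$, and that $w_k(a)\le k/a$ for $k\ge1$. For sequences $u,v$ we write $\langle u,v\rangle_a=\sum_kw_k(a)u_kv_k$, with corresponding norm $\|\cdot\|_a$.

The polynomials $\mathcal L_k^{(a-1)}=w_k(a)^{1/2}L_k^{(a-1)}$ are orthonormal in $L^2(f_a)$. Their generating functions \cite[(18.12.13), (18.12.14)]{NIST} can be written as
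\begin{equation}\label{laguerre}
\phi_a(ty)=\sum_{k=0}^\infty w_k(a)^{1/2}p_k(y)\mathcal L_k^{(a-1)}(t),\qquad
e^{-t/a}=\sum_{k=0}^\infty w_k(a)^{1/2}q_k(a)\mathcal L_k^{(a-1)}(t).
\end{equation}
The coefficients are square-summable, so both series also converge in $L^2(f_a)$. Finally, set
$$
B_a(y)=\sum_{k=1}^\infty w_k(a)p_k(y)^2=\Gamma(a)y^{1-a}e^{-2y}I_{a-1}(2y)-e^{-2y}.
$$
Comparing the series term by term gives
\begin{equation}\label{kernel}
\langle p(x),p(y)\rangle_a=e^{-x-y}+e^{-(\sqrt x-\sqrt y)^2}B_a(\sqrt{xy}).
\end{equation}

\begin{lemma}\label{lem:B}
Uniformly for $0<a\le1$,
\begin{align}
2\sqrt\pi\,aB_a(y)&=\Gamma(1+a)\,y^{1/2-a}\big(1+O(y^{-1})\big), && y\ge1,\label{Basym}\\
B_a(y)+y|B_a'(y)|&\le Ca^{-1}y^{1/2}, && y>0.\label{Bbound}
\end{align}
\end{lemma}

\begin{proof}
We have $I_\nu(z)=e^z(2\pi z)^{-1/2}(1+O(z^{-1}))$ for $z\ge2$, uniformly in $-1\le\nu\le2$ \cite[\S10.40]{NIST}. (For $\nu\ge0$ the uniformity follows from the Poisson integral, and the recurrence $I_{\nu-1}=I_{\nu+1}+2\nu I_\nu/z$ extends it.) This proves \eqref{Basym}. Next,
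$$
B_a'(y)=2\Gamma(a)y^{1-a}e^{-2y}\big[I_a(2y)-I_{a-1}(2y)\big]+2e^{-2y}.
$$
The leading terms in the brackets cancel, so \eqref{Bbound} holds for $y\ge1$. For $y\le1$, the series and the inequality $w_k(a)\le k/a$ bound its left-hand side by $Cy^2/a$.
\end{proof}

\subsection{A central limit theorem}

In the next lemma $X,X',X_1,\dots,X_n$ are i.i.d. Their distribution and the functions $b$ and $\kappa$ may depend on $n$.

\begin{lemma}\label{lem:clt}
Suppose that $Eb(X)=0$, that $\kappa$ is symmetric, and that $E\kappa(x,X)=0$ for all $x$. Let $v(x)=E\kappa(x,X)^2$, and let $\mathcal K$ be the operator $(\mathcal Ku)(x)=E[\kappa(x,X)u(X)]$ on square-integrable functions of $X$. Put $S_n=\sum_jb(X_j)+\sum_{i<j}\kappa(X_i,X_j)$. If $\Var S_n\to1$ and
$$
nEb(X)^4+n^2E\kappa(X,X')^4+n^3Ev(X)^2+n\|\mathcal K\|_{\rm op}\to0,
$$
then $S_n\tod\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
The variables $d_j=b(X_j)+\sum_{i<j}\kappa(X_i,X_j)$ are martingale differences. Conditioning on $X_j$ gives
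$\sum_jEd_j^4\le C(nEb^4+n^2E\kappa^4+n^3Ev^2)\to0$.
With $\kappa_2$ denoting the kernel of $\mathcal K^2$,
$$
E(d_j^2\mid X_1,\dots,X_{j-1})=Eb^2+\sum_{i<j}\big[2\mathcal Kb(X_i)+v(X_i)\big]+2\sum_{i<l<j}\kappa_2(X_i,X_l).
$$
The sum of these conditional variances has mean $\Var S_n$. Since $E\kappa_2(x,X)=0$, its variance is at most
$$
C\big(n^3E(\mathcal Kb)^2+n^3Ev^2+n^4E\kappa_2^2\big)
\le Cn^3Ev^2+Cn^2\|\mathcal K\|_{\rm op}^2\big(nEb^2+n^2E\kappa^2\big)\to0 .
$$
Thus the sum of the conditional variances tends to $1$ in probability and Lyapunov's condition holds. The martingale Central Limit Theorem \cite[Corollary 3.1]{HH} completes the proof.
\end{proof}

\section{Tests for Gamma Distributions of Arbitrary Shape}
\label{sec:tests}

\subsection{The test statistics}

Let $X_1,\dots,X_n$, $n\ge2$, be positive i.i.d.\ observations, and put $Y_j=X_j/\Xb$. For $a>0$, define
$$
Z_{n,a}(t)=\frac1{\sqrt n}\sum_{j=1}^n\big[\phi_a(tY_j)-e^{-t/a}\big],\qquad
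T_n^2(a)=\int_0^\infty Z_{n,a}^2(t)f_a(t)\dd t .
$$
When the shape $\alpha$ is known, $T_n^2(\alpha)$ is the statistic of \cite{HR1}. To test the hypothesis
$$
H_0:\ X_1\sim Gamma(\alpha,\lambda)\ \text{ for some }\alpha>0,\ \lambda>0,
$$
we use $T_n^2(\ha)$. Here the maximum likelihood estimator $\ha$ is the unique solution of
$$
g(\ha)=\Lambda_n:=-\frac1n\sum_{j=1}^n\log Y_j .
$$
It exists unless all the observations coincide. By \eqref{laguerre} and Parseval's identity,
\begin{equation}\label{parseval}
T_n^2(a)=n\|\bar p-q(a)\|_a^2,\qquad \bar p=\frac1n\sum_{j=1}^np(Y_j).
\end{equation}

Both statistics are scale-invariant, so under $H_0$ we take the observations to be copies of $X\sim G_\alpha$. Then $(Y_1,\dots,Y_n)/n$ has the Dirichlet$(\alpha,\dots,\alpha)$ distribution and is independent of $\Xb\sim G_{n\alpha}$. From now on $\alpha=\alpha_n$ may depend on $n$, and we write
$$
\theta_n=n\alpha,\qquad \lambda_n=1/\Xb,\qquad \Gn u=\frac1{\sqrt n}\sum_{j=1}^n\big[u(X_j)-Eu(X)\big].
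$$
Since $\Var\Xb=1/\theta_n$, we have $\lambda_n-1=O_p(\theta_n^{-1/2})$ when $\theta_n\to\infty$. In contrast, the shape is estimated accurately without any condition on $\alpha$.

\begin{lemma}\label{lem:mle}
For all $\alpha>0$ and $n\ge2$, $E(\alpha/\ha-1)^2\le8/n$. If $\alpha\to0$, then $\sqrt n(\alpha/\ha-1)\tod\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
The mean value theorem for $u\mapsto g(1/u)$ gives, for some $b$ between $\alpha$ and $\ha$,
\begin{equation}\label{mvt}
\frac\alpha{\ha}-1=\frac{\alpha\,[\Lambda_n-g(\alpha)]}{b^2\iota(b)} .
\end{equation}
In the identity $n^{-1}\sum_j\log X_j=\log\Xb-\Lambda_n$, the two terms on the right are independent. Therefore $E\Lambda_n=g(\alpha)-g(n\alpha)$ and
$\Var\Lambda_n=\psi'(\alpha)/n-\psi'(n\alpha)\le\iota(\alpha)/n$.
By \eqref{digamma}, $E[\Lambda_n-g(\alpha)]^2\le2/(n\alpha^2)$, and the first assertion follows.

Now let $\alpha\to0$. We have $\sqrt n\,\alpha[\Lambda_n-g(\alpha)]=\sqrt n\,\alpha\log\Xb-\alpha\,\Gn\log$, and the first term has second moment at most $\alpha+2/n$. The moment-generating function of $-\alpha\log(\alpha X)$ is $\Gamma(\alpha-\alpha s)/\Gamma(\alpha)$, which tends to $(1-s)^{-1}$ for $s<1$. Lyapunov's theorem gives $-\alpha\,\Gn\log\tod\mathcal N(0,1)$. The denominator in \eqref{mvt} tends to $1$ in probability, which proves the second assertion.
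\end{proof}

\subsection{The limiting null distributions}

Let $Z_a$ and $\widehat Z_a$ be centered Gaussian processes with covariance functions
$$
K_a(s,t)=e^{-(s+t)/a}\sum_{k=2}^\infty\frac{(st/a^2)^k}{k!\,(a)_k},\qquad
\widehat K_a(s,t)=K_a(s,t)-\frac{r_a(s)r_a(t)}{\iota(a)},
$$
where
$$
r_a(t)=e^{-t/a}\sum_{k=2}^\infty\frac{(t/a)^k}{k\,(a)_k}.
$$
These processes are constructed in the proof below, and $K_a$ is the covariance function found in \cite{HR1}. Put $Q_a=\int Z_a^2f_a$ and $\widehat Q_a=\int\widehat Z_a^2f_a$. Since $K_a$ has infinite rank, neither process vanishes, so $Q_a$ and $\widehat Q_a$ have continuous distributions.

For $\theta>0$, let $\beta_1,\beta_2,\dots$ be independent $Beta(1,\theta)$ variables, and set
$$
V_j=\beta_j\prod_{i<j}(1-\beta_i),\qquad S_\theta=\sum_{j=1}^\infty V_j^{1/2}.
$$
The $V_j$ are the Poisson--Dirichlet weights in size-biased order. The series is almost surely finite because $EV_j$ decreases geometrically. Given $\beta_2,\beta_3,\dots$, the sum $S_\theta$ is a strictly concave function of $\beta_1$, so its distribution is also continuous.

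\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_n$ be i.i.d.\ gamma variables with shape $\alpha=\alpha_n>0$ and arbitrary rate. Let $\ta$ denote either $\alpha$ or $\ha$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $\alpha\to\alpha_0\in(0,\infty)$, then in $L^2(0,\infty)$,
$$
f_\alpha^{1/2}Z_{n,\alpha}\tod f_{\alpha_0}^{1/2}Z_{\alpha_0}\quad\text{and}\quad
f_{\ha}^{1/2}Z_{n,\ha}\tod f_{\alpha_0}^{1/2}\widehat Z_{\alpha_0}.
$$
In particular, $T_n^2(\alpha)\tod Q_{\alpha_0}$ and $T_n^2(\ha)\tod\widehat Q_{\alpha_0}$.
\item[(ii)] If $\alpha\to\infty$, then $2e^2\alpha^2\,T_n^2(\alpha)\tod\chi_1^2$ and $6e^2\alpha^3\,T_n^2(\ha)\tod\chi_1^2$.
\item[(iii)] If $\alpha\to0$ and $n\alpha\to\infty$, then $\big(T_n^2(\ta)-\mu_\alpha\big)/\sigma_n\tod\mathcal N(0,1)$, where
$$
\mu_\alpha=\frac1{2\sqrt\alpha},\qquad \sigma_n^2=\frac1{2\sqrt\alpha}+\frac{4-\pi}{16\pi n\alpha^2}.
$$
\item[(iv)] If $n\alpha\to\theta\in(0,\infty)$, then $2\sqrt{\pi n}\,\alpha\,T_n^2(\ta)\tod S_\theta$.
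\item[(v)] If $n\alpha\to0$, then there are positive random variables $R_n$ such that $(R_n/n)^{n\alpha}$ converges in distribution to the uniform law on $(0,1)$ and
$$
2\sqrt\pi\,n\ta\,T_n^2(\ta)=\sqrt n+\sqrt{R_n}+o_p\big(1+\sqrt{R_n}\big).
$$
\end{itemize}
\end{theorem}

\begin{remark}
The proofs apply equally when $n$ runs through a subsequence, and every sequence $(\alpha_n)$ has a subsequence of one of the five types. This is what makes uniform conclusions possible.

Parts (i) and (ii) rest on Taylor expansions. For small $\alpha$, about $n\alpha$ of the $Y_j$ are of order $1/\alpha$, and by \eqref{kernel} two of them interact only when their square roots are close. The off-diagonal terms of the statistic then produce the first term of $\sigma_n^2$, and the diagonal terms produce the second. The Gaussian process approximation accounts only for the first. When $n\alpha$ is bounded the diagonal terms dominate, and the statistic is essentially a multiple of $\sum_jY_j^{1/2}$.
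\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\mathbb H$ be the Hilbert space of sequences with squared norm $\sum_k(k+1)v_k^2$. We have $\|p(y)\|_{\mathbb H}^2\le1+y$ and $p_k'=p_{k-1}-p_k$, and the shift is bounded on $\mathbb H$. Hence $p$ is a smooth curve in $\mathbb H$ whose first two derivatives have norm at most $C(1+y)^{1/2}$. The curve $q(a)=\int p\dd G_a$ is smooth as well.

Introduce the standardized scores
$$
e_1(x)=\sqrt\alpha\,(x-1),\qquad e_2(x)=\iota(\alpha)^{-1/2}\big[g(\alpha)+\log x-x+1\big].
$$
The functions $1,e_1,e_2$ are orthonormal in $L^2(G_\alpha)$. Integration by parts and differentiation under the integral give
$$
E[Xp'(X)]=\sqrt\alpha\,E[e_1p],\qquad q'(\alpha)=\iota(\alpha)^{1/2}E[e_2p].
$$
Since $\log\Xb=\Xb-1+O_p(1/n)$, the estimators satisfy
$$
\sqrt n(\lambda_n-1)=-\alpha^{-1/2}\Gn e_1+o_p(1),\qquad
\sqrt n(\ha-\alpha)=\iota(\alpha)^{-1/2}\Gn e_2+o_p(1).
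$$
Expanding $p(\lambda_nX_j)$ about $\lambda_n=1$ and $q(\ta)$ about $\alpha$, we obtain in $\mathbb H$
$$
\sqrt n\,\big(\bar p-q(\ta)\big)=\Gn\Big(p-\sum_{i=1}^de_i\,E[e_ip]\Big)+o_p(1),
$$
where $d=1$ if $\ta=\alpha$ and $d=2$ if $\ta=\ha$. Realize the $X_j$ as quantile transforms of fixed uniform variables. Each summand then converges pointwise to its counterpart for $\alpha_0$. It also converges in mean square, because the fourth moments are bounded. We may therefore replace $\alpha$ by $\alpha_0$ on the right, and the Central Limit Theorem in $\mathbb H$ gives a Gaussian limit.

The linear maps
$$
v\mapsto f_a^{1/2}\sum_kw_k(a)^{1/2}v_k\mathcal L_k^{(a-1)}
$$
from $\mathbb H$ to $L^2(0,\infty)$ have norm at most $\max(1,a^{-1/2})$. They are continuous in $a$ for finitely supported $v$, and hence jointly continuous in $(a,v)$. By \eqref{laguerre} and the Continuous Mapping Theorem, $f_{\ta}^{1/2}Z_{n,\ta}$ converges to $f_{\alpha_0}^{1/2}$ times a centered Gaussian process.

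Writing $\alpha$ for $\alpha_0$, the covariance of this process is that of the residual of $\phi_\alpha(tX)$ after projection on $1,e_1,\dots,e_d$. By \eqref{laguerre},
$$
\phi_\alpha(tX)=\sum_{k=0}^\infty w_k(\alpha)^{1/2}p_k(t/\alpha)\,\mathcal L_k^{(\alpha-1)}(\alpha X).
$$
The first two polynomials are $1$ and $-e_1(X)$, and removing them leaves the covariance $K_\alpha$. The generating function of the Laguerre polynomials gives
$$
\sum_{k=0}^\infty z^kE\big[L_k^{(\alpha-1)}(\alpha X)\log(\alpha X)\big]=\psi(\alpha)+\log(1-z),
$$
so the expectation equals $-1/k$ for $k\ge1$. Thus $E[e_2(X)\phi_\alpha(tX)]=-\iota(\alpha)^{-1/2}r_\alpha(t)$, which yields $\widehat K_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $P_n$ be the empirical distribution of the $X_j$, let $\widetilde P=Gamma(\ta,\ta\lambda_n)$ be the fitted distribution, and put $\nu_n=\sqrt n(P_n-\widetilde P)$. For $m=3,4$, let $\mathcal R_m$ be the class of continuously differentiable functions $r$ on $(0,\infty)$ with $r(1)=0$ and $|r'(x)|\le|x-1|^{m-1}(1+1/x)$. We first show that
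\begin{equation}\label{remainder}
\sup_{r\in\mathcal R_m}|\nu_nr|=O_p(\alpha^{-m/2}).
\end{equation}

Write $\nu_nr=\Gn r-\sqrt n(\widetilde P-G_\alpha)r$. Chernoff's bound gives $P(X\le x)P(X>x)\le(xe^{1-x})^\alpha$. Integrating by parts and using the variance of the empirical distribution function, we find
$$
E\sup_{r\in\mathcal R_m}|\Gn r|\le\int_0^\infty|x-1|^{m-1}(1+1/x)(xe^{1-x})^{\alpha/2}\dd x=O(\alpha^{-m/2}),
$$
the last step by Laplace's method.

Next, $|r(x)|\le|x-1|^m(2+1/x)$, so $Er(X)^2=O(\alpha^{-m})$ uniformly on $\mathcal R_m$. By the Cauchy--Schwarz inequality, it remains to show that $\int(\mathrm d\widetilde P/\mathrm dG_\alpha)^2\dd G_\alpha=1+O_p(1/n)$. The logarithm of this integral is $A(2)-2A(1)+A(0)$, where
$$
A(s)=\log\Gamma(a_s)-a_s\log b_s,\qquad a_s=\alpha+s(\ta-\alpha),\qquad b_s=\alpha+s(\ta\lambda_n-\alpha).
$$
Both $a_s/\alpha$ and $b_s/\alpha$ tend to $1$ in probability, uniformly for $0\le s\le2$. By \eqref{digamma} and Lemma \ref{lem:mle}, uniformly on that interval,
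$$
A''(s)=\iota(a_s)(\ta-\alpha)^2+\frac{\alpha^2\ta^2(\lambda_n-1)^2}{a_sb_s^2}=O_p(1/n).
$$
This proves \eqref{remainder}.

Put $F_t(x)=\phi_{\ta}(\lambda_ntx)$ and $\tau=\lambda_nt/\ta$, so that $Z_{n,\ta}(t)=\nu_nF_t$. With probability tending to $1$ we have $\ta\ge1$, and then
$$
F_t^{(k)}(x)=\frac{(-\lambda_nt)^k}{(\ta)_k}\,\phi_{\ta+k}(\lambda_ntx),\qquad |F_t^{(k)}(x)|\le\tau^k .
$$
As $a\to\infty$, $\phi_{a+k}(as)\to e^{-s}$ locally uniformly, and $t/a\to1$ in every $L^p(f_a)$, $p<\infty$. Hence, for each $k$,
\begin{equation}\label{derivs}
\int_0^\infty\big[F_t^{(k)}(1)-(-1)^ke^{-1}\big]^2f_{\ta}(t)\dd t=o_p(1).
\end{equation}

Suppose that $\ta=\alpha$. Since $\nu_n$ annihilates $1$ and $x$, Taylor's formula gives
$$
Z_{n,\alpha}(t)=\tfrac12F_t''(1)\,\nu_n(x-1)^2+\tau^3\nu_nr_t,\qquad r_t\in\mathcal R_3 .
$$
As $\widetilde P(x-1)^2=\Xb^2/\alpha+(\Xb-1)^2$, we have $\alpha\,\nu_n(x-1)^2=\Gn e_1^2+o_p(1)$. The moments of $e_1(X)$ converge to those of $\mathcal N(0,1)$, so $\Gn e_1^2\tod\mathcal N(0,2)$ by Lyapunov's theorem. Together with \eqref{remainder} and \eqref{derivs}, this gives the first limit.

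Suppose that $\ta=\ha$. By the likelihood equation, $\nu_n$ also annihilates $\log x$. The function $F_t(x)+F_t''(1)\log x$ has zero second derivative at $x=1$. Expanding it to third order, and using $x^{-1}=1-(x-1)+(x-1)^2-(x-1)^3/x$, we obtain
$$
Z_{n,\ha}(t)=\tfrac16\big[F_t'''(1)+2F_t''(1)\big]\nu_n(x-1)^3+(\tau^2+\tau^4)\nu_nr_t,\qquad r_t\in\mathcal R_4 .
$$
By \eqref{derivs}, the expression in brackets tends to $e^{-1}$. Finally,
$$
\widetilde P(x-1)^3=2\Xb^3/\ha^2+3(\Xb-1)\Xb^2/\ha+(\Xb-1)^3 .
$$
Lemma \ref{lem:mle} therefore gives $\alpha^{3/2}\nu_n(x-1)^3=\Gn(e_1^3-3e_1)+o_p(1)\tod\mathcal N(0,6)$. The second limit follows from \eqref{remainder}.
\end{proof}

\subsection{Small shape parameters and the normal limit}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
We may assume that $1/n\le\alpha\le1/2$. Write $B=B_\alpha$, and let $\lambda$ range over $[1/2,3/2]$. For fixed $s>0$,
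\begin{equation}\label{moments}
EX^s=\alpha^{-s}\Gamma(\alpha+s)/\Gamma(\alpha)\sim\Gamma(s)\,\alpha^{1-s}.
\end{equation}
To handle the estimated scale, observe that for a continuously differentiable random function $\xi$,
\begin{equation}\label{device}
\sup_\lambda E\,\xi'(\lambda)^2\le s_n^2\quad\Longrightarrow\quad\xi(\lambda_n)-\xi(1)=O_p(s_n\theta_n^{-1/2}).
\end{equation}
Indeed, the integral of $|\xi'|$ over $|\lambda-1|\le M\theta_n^{-1/2}$ has expectation at most $2Ms_n\theta_n^{-1/2}$. Steps 1--4 treat $T_n^2(\alpha)$, and Step 5 compares it with $T_n^2(\ha)$.

\smallskip\noindent\emph{Step 1: Decomposition.}
Let $m_\lambda=Ep(\lambda X)$, so that $m_1=q(\alpha)$. Its $k$th entry is $w_k(\alpha)^{-1}\alpha^\alpha\lambda^k(\alpha+\lambda)^{-\alpha-k}$. Consequently
$$
u_\lambda(y):=\langle p(y),m_\lambda\rangle_\alpha=\Big(\frac\alpha{\alpha+\lambda}\Big)^\alpha e^{-\alpha y/(\alpha+\lambda)},\qquad
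\langle m_\lambda,m_{\lambda'}\rangle_\alpha=\Big(\frac\alpha{\alpha+\lambda+\lambda'}\Big)^\alpha,
$$
and both quantities lie in $[0,1]$. By \eqref{parseval}, $T_n^2(\alpha)$ is the value at $\lambda=\lambda_n$ of
$$
\|\Gn p(\lambda\,\cdot)\|_\alpha^2+2\sqrt n\,\Gn\big[u_\lambda(\lambda\,\cdot)-u_1(\lambda\,\cdot)\big]+n\|m_\lambda-m_1\|_\alpha^2 .
$$
The last term is $n$ times a second difference of $z\mapsto(\alpha/(\alpha+z))^\alpha$ on $[1,3]$. It is at most $Cn\alpha(\lambda-1)^2$, which is $O_p(1)$ at $\lambda_n$. The middle term vanishes at $\lambda=1$. The $\lambda$-derivative of the function in brackets is bounded by $C\alpha(1+x)$, and so has second moment at most $C\alpha$. By \eqref{device}, the middle term is also $O_p(1)$ at $\lambda_n$.

Let $H_\lambda(x,y)=\langle p(\lambda x),p(\lambda y)\rangle_\alpha$, and let $H_\lambda^\circ(x,y)=\langle p(\lambda x)-m_\lambda,p(\lambda y)-m_\lambda\rangle_\alpha$ be its doubly centered version. Then $|H_\lambda^\circ-H_\lambda|\le2$. Separating the diagonal in the first term gives
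\begin{equation}\label{decomp}
T_n^2(\alpha)=\frac1n\sum_{j=1}^nB(\lambda_nX_j)+U(\lambda_n)+O_p(1),\qquad U(\lambda)=\frac2n\sum_{i<j}H_\lambda^\circ(X_i,X_j).
\end{equation}

\smallskip\noindent\emph{Step 2: The diagonal terms.}
For $\nu>-1$ and $c>b>0$ we have \cite[6.611]{GR}
$$
\int_0^\infty e^{-cx}I_\nu(bx)\dd x=\frac{b^\nu}{D(c+D)^\nu},\qquad D=\sqrt{c^2-b^2}.
$$
Take $\nu=\alpha-1$, $b=2\lambda$, and $c=2\lambda+\alpha$, so that $D^2=\alpha(\alpha+4\lambda)$. Uniformly in $\lambda$,
$$
E\big[B(\lambda X)+e^{-2\lambda X}\big]=\frac{\alpha^\alpha}D\Big(\frac{2\lambda+\alpha+D}2\Big)^{1-\alpha}=\mu_\alpha\sqrt\lambda+O(1).
$$
Moreover, $\mu_\alpha\sqrt{\lambda_n}=\mu_\alpha-(\Xb-1)/(4\sqrt\alpha)+O_p(\alpha^{-1/2}\theta_n^{-1})$, and the remainder is $o_p(\sigma_n)$.

By \eqref{Bbound}, the function $\xi(\lambda)=n^{-1/2}\Gn B(\lambda\,\cdot)$ satisfies $E\xi'(\lambda)^2\le C/(n\alpha^2)\le C\sigma_n^2$. Thus \eqref{device} gives $\xi(\lambda_n)=\xi(1)+o_p(\sigma_n)$. If $X^*\sim Gamma(\alpha+1,\alpha)$, then
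$$
E\big[2\sqrt\pi\,\alpha B(X)-\sqrt X\big]^2=E\big[2\sqrt\pi\,\alpha B(X^*)/\sqrt{X^*}-1\big]^2\to0 .
$$
This follows from Lemma \ref{lem:B} and bounded convergence, since $\alpha X^*$ converges to the exponential distribution. Combining these facts,
\begin{equation}\label{diag}
\frac1n\sum_{j=1}^nB(\lambda_nX_j)=\mu_\alpha+\frac{\Gn\ell}{\sqrt n}+o_p(\sigma_n),\qquad
\ell(x)=\frac{\sqrt x}{2\sqrt\pi\,\alpha}-\frac x{4\sqrt\alpha}.
\end{equation}
By \eqref{moments},
\begin{equation}\label{ellmoments}
\Var\ell(X)\sim\frac1{\alpha^2}\Big(\frac1{4\pi}-\frac18+\frac1{16}\Big)=\frac{4-\pi}{16\pi\alpha^2},\qquad E\ell(X)^4=O(\alpha^{-5}).
\end{equation}

\smallskip\noindent\emph{Step 3: The off-diagonal terms.}
By \eqref{kernel} and \eqref{Bbound}, $|H_\lambda^\circ|+|\partial_\lambda H_\lambda|\le C\overline H$, where
$$
\overline H(x,y)=1+\alpha^{-1}(xy)^{1/4}e^{-(\sqrt x-\sqrt y)^2/4}.
$$
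The density of $G_\alpha$ is $(\alpha y)^\alpha e^{-\alpha y}/(\Gamma(\alpha)y)\le2\alpha/y$. Substituting $y=v^2$ therefore gives
$$
E\overline H(x,X)^2\le C(1+\alpha^{-1}\sqrt x),\qquad E\overline H(x,X)^4\le C\big(1+\alpha^{-3}(x+x^{3/2})\big).
$$
Let $X'$ be an independent copy of $X$, and evaluate kernels at $(X,X')$. By \eqref{moments},
\begin{equation}\label{Hmoments}
E\overline H^2\le C\alpha^{-1/2},\qquad E\big[E(\overline H^2\mid X)\big]^2\le C\alpha^{-2},\qquad E\overline H^4\le C\alpha^{-7/2}.
\end{equation}
Double centering is an orthogonal projection, and it commutes with $\partial_\lambda$ by dominated convergence. Hence $EU'(\lambda)^2\le2E(\partial_\lambda H_\lambda)^2\le C\sigma_n^2$, and \eqref{device} yields
\begin{equation}\label{offdiag}
U(\lambda_n)=U(1)+o_p(\sigma_n).
\end{equation}

To find the variance of $U(1)$, put $\varrho(u)=(\alpha u^2)^\alpha e^{-\alpha u^2}$. Then
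$$
E\big[H_1-e^{-X-X'}\big]^2=4\int_0^\infty\!\!\int_0^\infty e^{-2(u-v)^2}\frac{B(uv)^2}{\Gamma(\alpha)^2uv}\,\varrho(u)\varrho(v)\dd u\dd v .
$$
Substitute $u=s/\sqrt\alpha$ and $v=u+z$. By Lemma \ref{lem:B}, the integrand converges to $(4\pi)^{-1}e^{-2z^2-2s^2}$ for $s>0$ and $z\in\mathbb R$, and it is dominated by $Ce^{-2z^2-s^2/2}$. The right-hand side is therefore asymptotic to $1/(4\sqrt\alpha)$. Since $H_1^\circ$ differs from $H_1-e^{-x-y}$ by a uniformly bounded function,
\begin{equation}\label{Uvar}
\Var U(1)=2(1-n^{-1})E(H_1^\circ)^2\sim\frac1{2\sqrt\alpha}.
\end{equation}

\smallskip\noindent\emph{Step 4: Asymptotic normality.}
We apply Lemma \ref{lem:clt} with $b=(\ell-E\ell)/(n\sigma_n)$ and $\kappa=2H_1^\circ/(n\sigma_n)$. The linear and quadratic parts are uncorrelated, so $\Var S_n\to1$ by \eqref{ellmoments} and \eqref{Uvar}. The kernel $H_1$ is symmetric and nonnegative, and $EH_1(x,X)=u_1(x)\le1$. By Schur's test its operator has norm at most $1$. Hence $n\|\mathcal K\|_{\rm op}\le2/\sigma_n\to0$.

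Up to constants, $\sigma_n^4$ is at least as large as each of $n^{-2}\alpha^{-4}$, $n^{-1}\alpha^{-5/2}$, and $\alpha^{-1}$. Using these bounds in turn with \eqref{ellmoments} and \eqref{Hmoments}, we get
$$
nEb^4+n^2E\kappa^4+n^3Ev^2\le\frac C{\sigma_n^4}\Big(\frac1{n^3\alpha^5}+\frac1{n^2\alpha^{7/2}}+\frac1{n\alpha^2}\Big)\le\frac C{n\alpha}\to0 .
$$
By \eqref{decomp}, \eqref{diag}, and \eqref{offdiag}, assertion (iii) holds for $\ta=\alpha$. Since $\sigma_n=o(\mu_\alpha)$, it also follows that $T_n(\alpha)=O_p(\alpha^{-1/4})$.

\smallskip\noindent\emph{Step 5: Estimation of the shape.}
Put $\epsilon=|\ha/\alpha-1|=O_p(n^{-1/2})$, and work on the event $\epsilon\le1/2$. For $\alpha/2\le a\le3\alpha/2$ and $k\ge1$,
$$
q_k(a)\le\frac ak(ek)^a(1+a)^{-k}\le\frac{C\alpha}k(1+\alpha k)e^{-\alpha k/4}
$$
and
$$
\Big|\frac{q_k'(a)}{q_k(a)}\Big|=\Big|\sum_{i=0}^{k-1}\frac1{a+i}-\log\Big(1+\frac1a\Big)-\frac{k-1}{1+a}\Big|\le C(\alpha^{-1}+k).
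$$
Thus $|q_k'(a)|\le Ck^{-1}e^{-\alpha k/8}$. Similarly, $|q_0'(a)|\le C\log(1/\alpha)$. It follows that
\begin{equation}\label{centering}
n\|q(\ha)-q(\alpha)\|_\alpha^2\le Cn\epsilon^2\alpha^2\Big(\log^2\alpha+\sum_{k=1}^\infty\frac{e^{-\alpha k/4}}{\alpha k}\Big)=O_p\big(\alpha\log(1/\alpha)\big)=o_p(1).
\end{equation}

It remains to change the norm in \eqref{parseval}. For $k>n^2$ we have $\bar p_k\le(e/n)^k$, because $Y_j\le n$. Also $q_k(\ha)\le Ce^{-k/(8n)}$, and both $w_k(\alpha)$ and $w_k(\ha)$ are at most $2nk$. These indices therefore contribute $o(1)$ to $n\|\bar p-q(\ha)\|^2$ in either norm. For $k\le n^2$,
$$
\Big|\log\frac{w_k(\ha)}{w_k(\alpha)}\Big|\le\sum_{i=0}^{k-1}\frac{\epsilon\alpha}{i+\alpha/2}\le C\epsilon(1+\alpha\log n)=o_p(\alpha^{1/4}).
$$
Together with \eqref{centering}, this gives
$$
T_n(\ha)=\big(1+o_p(\alpha^{1/4})\big)T_n(\alpha)+o_p(1)=T_n(\alpha)+o_p(1).
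$$
On squaring, $T_n^2(\ha)-T_n^2(\alpha)=o_p(\alpha^{-1/4})=o_p(\sigma_n)$.
\end{proof}

\subsection{Very small shape parameters and the Poisson--Dirichlet limit}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv) and (v)]
In both cases $\theta_n$ is bounded. Write $a=\ta$; by Lemma \ref{lem:mle}, $a/\alpha\to1$ in probability. Define vectors in $\ell^2$ by
$$
\Phi(y)=\Big(\big(2\sqrt\pi\,a\,w_k(a)\big)^{1/2}p_k(y)\Big)_{k\ge1}.
$$
On the event $a\le1$, \eqref{kernel} and \eqref{Bbound} give
\begin{equation}\label{Phi}
\|\Phi(y)\|^2=2\sqrt\pi\,aB_a(y),\qquad 0\le\langle\Phi(x),\Phi(y)\rangle\le C(xy)^{1/4}e^{-(\sqrt x-\sqrt y)^2}.
\end{equation}
Expand the squares with $k\ge1$ in \eqref{parseval}. Since $w_kq_k\le1$ and $(\bar p_0-q_0)^2\le(1-\bar p_0)+(1-q_0)$,
$$
\Big|T_n^2(a)-n\sum_{k\ge1}w_k(a)\bar p_k^2\Big|\le3n(1-\bar p_0)+2n\big(1-q_0(a)\big).
$$
Here $n(1-\bar p_0)\le M_n:=\sum_j\min(Y_j,1)$ and $1-q_0(a)\le a\log(1+1/a)\le a\log n+1/n$. Therefore
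\begin{equation}\label{sparse}
2\sqrt\pi\,na\,T_n^2(a)=\Big\|\sum_{j=1}^n\Phi(Y_j)\Big\|^2+O_p\big(\theta_n(1+M_n)+\theta_n^2\log n\big).
\end{equation}

Using auxiliary randomization, relabel the $Y_j$ in size-biased order. This does not change the statistic. By the size-biased representation of the symmetric Dirichlet distribution \cite[Chapter 9]{Ki},
$$
Y_j=n\beta_{nj}\prod_{i<j}(1-\beta_{ni}),
$$
where $\beta_{nn}=1$ and the variables $\beta_{ni}\sim Beta(1+\alpha,(n-i)\alpha)$, $i<n$, are independent. Jensen's inequality gives
\begin{equation}\label{rho}
E(1-\beta_{ni})^{1/4}\le\rho_n:=\big(\theta_n/(1+\theta_n)\big)^{1/4}.
\end{equation}

\smallskip\noindent\emph{The case $\theta_n\to\theta>0$.}
For fixed $m$, the vector $(Y_1,\dots,Y_m)/n$ converges in distribution to $(V_1,\dots,V_m)$, whose entries are almost surely positive and distinct. Since $a\log n\to0$ in probability, \eqref{Basym} and \eqref{Phi} imply that
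$$
n^{-1/2}\Big\|\sum_{j\le m}\Phi(Y_j)\Big\|^2\tod\sum_{j\le m}V_j^{1/2}.
$$
Moreover, $n^{-1/4}\|\sum_{j>m}\Phi(Y_j)\|\le C\sum_{j>m}(Y_j/n)^{1/4}$. By \eqref{rho}, the last sum has expectation at most $\rho_n^m/(1-\rho_n)$, which tends to $0$ as $m\to\infty$, uniformly in $n$. Hence $n^{-1/2}\|\sum_j\Phi(Y_j)\|^2\tod S_\theta$. Finally, $M_n\le\sum_jY_j^{1/4}=O_p(n^{1/4})$, so the remainder in \eqref{sparse} is $o_p(\sqrt n)$. This proves (iv).

\smallskip\noindent\emph{The case $\theta_n\to0$.}
Put $R_n=n-Y_1=n(1-\beta_{n1})$ and $W_n=(R_n/n)^{\theta_n}$. For $s>0$,
$$
EW_n^s=\frac{\Gamma(\theta_n-\alpha+s\theta_n)\,\Gamma(1+\theta_n)}{\Gamma(\theta_n-\alpha)\,\Gamma(1+\theta_n+s\theta_n)}\to\frac1{1+s},
$$
so $W_n$ converges to the uniform distribution. The limit of $\log W_n$ is continuous, and
\begin{equation}\label{logR}
\theta_n\log R_n=\log W_n+\theta_n\log n .
\end{equation}
It follows that
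\begin{equation}\label{dichotomy}
P(M^{-1}\le R_n\le M)\to0\quad\text{for every }M>1 .
\end{equation}

Now $\rho_n\to0$. By \eqref{rho}, therefore,
$$
R_n=o_p(n),\qquad Y_2=R_n(1+o_p(1)),\qquad \sum_{j\ge3}Y_j^{1/4}=o_p(R_n^{1/4}).
$$
Since $0\le\sqrt n-\sqrt{Y_1}\le R_n/\sqrt n$, formula \eqref{Basym} gives
$$
\|\Phi(Y_1)\|^2=\sqrt{Y_1}\,\big(1+O_p(n^{-1}\log n)\big)=\sqrt n+o_p(1+\sqrt{R_n}).
$$
For $Y_2$ we use \eqref{Basym} when $R_n>M$ and \eqref{Bbound} when $R_n<1/M$. Letting $M\to\infty$ and applying \eqref{dichotomy}, we get
$$
\|\Phi(Y_2)\|^2=\sqrt{R_n}+o_p(1+\sqrt{R_n}).
$$
Further, $\|\sum_{j\ge3}\Phi(Y_j)\|=o_p(R_n^{1/4})$. On the event $R_n\le n/9$, \eqref{Phi} bounds $\sum_{j\ge2}\langle\Phi(Y_1),\Phi(Y_j)\rangle$ by $Cn^{3/2}e^{-n/4}$. Thus the main term in \eqref{sparse} equals $\sqrt n+\sqrt{R_n}+o_p(1+\sqrt{R_n})$.

As for the remainder, $M_n\le1+\sum_{j\ge2}Y_j^{1/4}=O_p(1+R_n^{1/4})$. By \eqref{logR},
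$$
\theta_n^2\log n=\theta_n^2\log R_n-\theta_n\log W_n\le2\theta_n^2\sqrt{R_n}+O_p(\theta_n).
$$
The remainder is therefore $o_p(1+\sqrt{R_n})$, and (v) follows.
\end{proof}

\subsection{The range of validity of the Gaussian process approximation}

Let $\Delta_n(\alpha)$ denote the Kolmogorov distance, under shape $\alpha$, either between the laws of $T_n^2(\alpha)$ and $Q_\alpha$ or between the laws of $T_n^2(\ha)$ and $\widehat Q_\alpha$.

\begin{theorem}\label{thm:threshold}
For either choice and every positive sequence $(\alpha_n)$,
$$
\Delta_n(\alpha_n)\to0\quad\text{if and only if}\quad n\alpha_n^{3/2}\to\infty .
$$
If $n\alpha_n^{3/2}\to c\in(0,\infty)$, then $\Delta_n(\alpha_n)$ converges to the Kolmogorov distance between $\mathcal N(0,1)$ and $\mathcal N\big(0,1+(4-\pi)/(8\pi c)\big)$. If $n\alpha_n^{3/2}\to0$, then $\liminf\Delta_n(\alpha_n)\ge1/2$.
\end{theorem}

\begin{proof}
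Write $\widetilde Q_a$ for $Q_a$ or $\widehat Q_a$, as appropriate. By Theorem \ref{thm:main}(i) and P\'olya's theorem, $\Delta_n(a)\to0$ for each fixed $a$. Given any sequence $(a_m)$, we can thus choose increasing $n_m$ with $\Delta_{n_m}(a_m)\to0$ and $n_ma_m^{3/2}\to\infty$. Applying Theorem \ref{thm:main} along such sequences shows that the law of $\widetilde Q_a$ is weakly continuous in $a$, that it has the limit in (ii) as $a\to\infty$, and that
\begin{equation}\label{Qsmall}
\mu_a^{-1/2}(\widetilde Q_a-\mu_a)\tod\mathcal N(0,1)\quad\text{as }a\to0 .
\end{equation}

Now pass to a subsequence of $(\alpha_n)$ of one of the five types, along which $n\alpha^{3/2}\to c\in[0,\infty]$. In cases (i) and (ii), $c=\infty$. The two normalized variables have the same continuous limit, so $\Delta_n\to0$.

In case (iii),
$$
\frac{\sigma_n^2}{\mu_\alpha}=1+\frac{4-\pi}{8\pi n\alpha^{3/2}} .
$$
Comparison with \eqref{Qsmall} proves the assertions for $0<c\le\infty$. If $c=0$, then $(\widetilde Q_\alpha-\mu_\alpha)/\sigma_n\to0$ in probability, whereas the statistic so normalized has a continuous limit. Hence $\liminf\Delta_n\ge1/2$.

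In cases (iv) and (v), $c=0$ and $\widetilde Q_\alpha/\mu_\alpha\to1$ in probability. The ratio $T_n^2(\ta)/\mu_\alpha$ converges in distribution to the continuous variable $S_\theta/\sqrt{\pi\theta}$ in case (iv), and tends to infinity in probability in case (v). Again $\liminf\Delta_n\ge1/2$.
\end{proof}

\section{The Size and Consistency of the Test}
\label{sec:size}

\subsection{The rejection probability under the null hypothesis}

Fix $\gamma\in(0,1/2)$. One possible test of $H_0$ rejects when $T_n^2(\ha)$ exceeds the $(1-\gamma)$-quantile of $\widehat Q_a$ at $a=\ha$. By \eqref{Qsmall}, that quantile is asymptotic to $\mu_a$ as $a\to0$. Theorem \ref{thm:main}(v) then shows that the rejection probability tends to $1$ when $n\alpha\to0$. The size of this test therefore tends to $1$.

Let $c_n(a)$ instead be the $(1-\gamma)$-quantile of $T_n^2(\ha)$ for a gamma sample of size $n$ and shape $a$. The parametric bootstrap test rejects when $T_n^2(\ha)>c_n(\ha)$. We work with the exact quantile, which in practice is approximated by simulation.

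\begin{theorem}\label{thm:size}
For every $\gamma\in(0,1/2)$,
$$
\lim_{n\to\infty}\ \sup_{\alpha,\lambda>0}\Big|P_{\alpha,\lambda}\big(T_n^2(\ha)>c_n(\ha)\big)-\min\{\gamma,\,1-n^{-n\alpha}\}\Big|=0 .
$$
In particular, the size of the bootstrap test converges to $\gamma$.
\end{theorem}

\begin{proof}
It suffices to consider a sequence $\alpha=\alpha_n$ of one of the five types for which $n^{-\theta_n}\to\omega\in[0,1]$. Call a deterministic sequence $(a_n)$ \emph{neighboring} if $a_n/\alpha=1+O(n^{-1/2})$. If a property of $a_n$ holds for large $n$ along every neighboring sequence, then for each $M$ it eventually holds throughout the interval $|a/\alpha-1|\le Mn^{-1/2}$. By Lemma \ref{lem:mle}, it then holds for $\ha$ with probability tending to $1$.

In cases (i)--(iv), $\omega=0$. Theorem \ref{thm:main} provides increasing affine maps $A_n$ such that $A_n(T_n^2(\ha))$ converges to a continuous distribution function $F$. The same $A_n$ and $F$ serve for every neighboring sequence; in case (iii) this is because $\mu_{a_n}-\mu_\alpha=O(\theta_n^{-1/2})$. By P\'olya's theorem, $F(A_n(c_n(a_n)))\to1-\gamma$. Hence $F(A_n(c_n(\ha)))\to1-\gamma$ in probability. Since $F(A_n(T_n^2(\ha)))$ is asymptotically uniform, the rejection probability tends to $\gamma$.

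In case (v), define
$$
D_n=2\sqrt\pi\,n\ha\,T_n^2(\ha)-\sqrt n,\qquad d_n(a)=2\sqrt\pi\,na\,c_n(a)-\sqrt n .
$$
The test rejects exactly when $D_n>d_n(\ha)$. Under a neighboring shape $a_n$, the number $d_n(a_n)$ is the $(1-\gamma)$-quantile of
$$
D_n^*=2\sqrt\pi\,na_nT_n^2(\ha)-\sqrt n=N_n+(a_n/\ha)D_n,\qquad N_n=\sqrt n(a_n/\ha-1).
$$
Under that shape, Lemma \ref{lem:mle} gives $N_n\tod\mathcal N(0,1)$. By Theorem \ref{thm:main}(v), $W_n=(R_n/n)^{\theta_n}$ is asymptotically uniform, and
\begin{equation}\label{DD}
D_n=\sqrt{R_n}+o_p(1+\sqrt{R_n}),\qquad D_n^*=N_n+\sqrt{R_n}+o_p(1+\sqrt{R_n}).
\end{equation}

For $v>\omega$, put $x_n(v)=\sqrt n\,v^{1/(2\theta_n)}$. Then $x_n(v)\to\infty$ and $\sqrt{R_n}/x_n(v)=(W_n/v)^{1/(2\theta_n)}$. It follows from \eqref{DD} that
\begin{equation}\label{tails}
P\big(D_n>x_n(v)\big)\to(1-v)_+,\qquad P\big(D_n^*>x_n(v)\big)\to(1-v)_+ .
\end{equation}
If $v>\max(1-\gamma,\omega)$, the second limit shows that $d_n(a_n)\le x_n(v)$ for large $n$. By the first limit, the lower limit of the rejection probability is at least $(1-v)_+$. Letting $v$ decrease, we find that it is at least $\min(\gamma,1-\omega)$.

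If $\omega<1-\gamma$, take $v\in(\omega,1-\gamma)$. Then \eqref{tails} gives $d_n(a_n)\ge x_n(v)$ for large $n$, so the upper limit of the rejection probability is at most $1-v$. Letting $v$ increase, we find that it is at most $\gamma$.

It remains to show that the upper limit is always at most $1-\omega$. Since $\gamma<1/2$, we can choose $z>0$ with $P(\mathcal N(0,1)>z)>\gamma$. By \eqref{DD}, $D_n^*\ge N_n-o_p(1)$, so $d_n(a_n)\ge z$ for large $n$. The rejection probability is therefore at most $P(D_n>z)+o(1)$. By \eqref{DD} and \eqref{dichotomy},
$$
P(D_n>z)=P(R_n>1)+o(1)=P(W_n>n^{-\theta_n})+o(1)\to1-\omega .
$$
Thus the rejection probability converges to $\min(\gamma,1-\omega)$.
\end{proof}

\subsection{Consistency}

The moment conditions in the last result are those used in \cite{BE} for a different statistic.

\begin{theorem}
Let $X_1,X_2,\dots$ be positive, nondegenerate, i.i.d.\ random variables with $EX_1<\infty$ and $E|\log X_1|<\infty$. If their distribution is not gamma, then $P\big(T_n^2(\ha)>c_n(\ha)\big)\to1$.
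\end{theorem}

\begin{proof}
By scale invariance, assume that $EX_1=1$. Almost surely $\ha\to\alpha_*$, where $g(\alpha_*)=-E\log X_1\in(0,\infty)$. Theorem \ref{thm:main}(i) shows that $c_n(a_n)$ is bounded whenever $a_n\to\alpha_*$, so $c_n(\ha)$ is almost surely bounded for large $n$. Since $|p_k'|\le1$, we also have $\bar p_k\to Ep_k(X_1)$ almost surely.

Suppose that $Ep_k(X_1)=q_k(\alpha_*)$ for every $k$. Multiplying by $(1-s)^k$ and summing gives $Ee^{-sX_1}=(1+s/\alpha_*)^{-\alpha_*}$ for $0\le s\le1$. Then $X_1\sim G_{\alpha_*}$, contrary to hypothesis. Hence equality fails for some $k$, and \eqref{parseval} gives, almost surely,
$$
\liminf_{n\to\infty}n^{-1}T_n^2(\ha)\ge w_k(\alpha_*)\big[Ep_k(X_1)-q_k(\alpha_*)\big]^2>0 .
$$
The statistic therefore eventually exceeds its critical value.
\end{proof}

\end{document}
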